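# Learning on Subsets Suffices: A Rate-Preserving Reduction for Lexicographic Bandits with Bounded Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for lexicographic bandits have so far been proved one reward model at a time. This paper proves a single bound that applies across models. Consider $m$ prioritized objectives on a fixed set of $K$ arms, with Gaussian or bounded rewards, horizon $T$, and a known trade-off parameter $\lambda$. Each objective lies in its own function class. We assume only that each class, taken alone, admits regret $Cn^\beta$ in $n$ rounds on every subset of at most $T$ arms, where $\beta\in[1/2,1)$. We show that all objectives can then be learned together. The regret of objective $i$ is at most $\max\{1,\lambda\}^{i-1}CT^\beta\ln^{1-\beta}(KT)$, up to a factor polynomial in $m$ and $\log T$.

The reduction uses the single-objective algorithms as black boxes, and it runs in exponential time. Its main ingredient is an arm filter that judges unplayed arms by replaying an algorithm on random subsets. The theorem recovers the worst-case linear and Lipschitz rates for fixed arm sets, and it covers classes for which learning from a weighted sum of the rewards incurs linear regret. We also show that learnability on the full arm set is not enough, and we determine which monotone piecewise-affine utilities preserve rates in the same way.

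## Introduction

In many sequential decisions the objectives are ranked. A dose-finding trial, for example, puts safety before efficacy. Lexicographic bandits model this situation (Hüyük and Tekin 2021). Their central question is whether $m$ ranked objectives can be learned at the rate of one.

We study this question for general rewards. Let $\mathcal X$ be a fixed arm set, and let $\mathcal F^1,\dots,\mathcal F^m$ be known classes of functions $\mathcal X\to[0,1]$. Objective $i\in[m]$ has an unknown mean function $\mu^i\in\mathcal F^i$. In round $t\in[T]$ the agent pulls an arm $x_t$ and observes a fresh draw $(y_t^1,\dots,y_t^m)$ from that arm's reward distribution. The coordinates may be correlated.

The coordinate $y_t^i$ has law $\nu_{\mu^i(x_t)}$, where $(\nu_u)_{u\in[0,1]}$ is a known family satisfying

$$\nu_u \text{ has mean } u \text{ and is 2-sub-Gaussian},\qquad \mathrm{KL}(\nu_u\|\nu_v)\le (u-v)^2/2. \tag{1}$$

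Unit-variance Gaussian rewards satisfy (1). So do arbitrary rewards in $[0,1]$, once the agent rounds them at random to $\{-1,2\}$ without changing their means.

Let $x_*$ be an arm whose mean vector is largest in dictionary order, which we assume exists. Write $\Delta^i(x)=\mu^i(x_*)-\mu^i(x)$. The regret of objective $i$ is

$$R^i(T)=\sum_{t=1}^T\Delta^i(x_t).$$

Following Xue et al. (2025a), we assume that the agent knows a number $\lambda\ge0$ with

$$-\Delta^i(x)\le\lambda\max_{j<i}\Delta^j(x)\qquad\text{for all }x\in\mathcal X,\ i\ge2. \tag{2}$$

For $d$-dimensional linear rewards, their algorithm MTLO has regret $\widetilde O((1+\lambda^{i-1})d\sqrt T)$. They suggest that the approach carries over to other models, and similar bounds are known for Lipschitz and low-rank rewards (Xue et al. 2025b, 2026b). Throughout, $\widetilde O$ hides factors polynomial in $m$ and $\log T$.

These results share three limitations. First, each new model needs a new algorithm and a new proof. Second, all objectives follow the same kind of model, although safety may be monotone in a dose while efficacy is linear in some features. Third, the proofs need confidence intervals that shrink quickly even for unplayed arms. A class can be easy to optimize without supplying them. For increasing functions, the last arm is optimal before any reward is seen.

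To remove these limitations, we assume only a single-objective regret bound.

**Definition 1** Let $C\ge1$. A class $\mathcal F$ has *subset rate* $(C,\beta)$ if the following holds for every nonempty $D\subseteq\mathcal X$ with $|D|\le T$ and every $n\le T$. Some algorithm $\mathcal A(D,n)$ makes $n$ pulls in $D$, with rewards drawn from $\nu_{f(x)}$, and for every $f\in\mathcal F$ its expected regret against the best arm of $D$ is at most $Cn^\beta$.

Our main result (Theorem 1) assumes (1), (2), and that every $\mathcal F^i$ has subset rate $(C,\beta)$ with $\beta\in[1/2,1)$. For $K$ arms, or for an infinite arm set with a $1/T$-net of size $K$, it gives

$$R^i(T)=\widetilde O\big(\max\{1,\lambda\}^{i-1}\,C\,T^\beta\ln^{1-\beta}(KT)\big)\qquad\text{for all } i\in[m].$$

The statement has content even for $m=1$. At $\beta=1/2$, it says that a bandit problem is harder than its small subproblems by at most a factor $\widetilde O(\sqrt{\ln K})$.

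We then show that the subset assumption, the restriction $\beta\ge1/2$, and the factor $\sqrt{\ln K}$ at $\beta=1/2$ are all needed (Proposition 4). Finally, we show that a monotone piecewise-affine utility preserves rates in the same way exactly when none of its pieces depends on two objectives (Theorem 2).

The results concern sample efficiency only. Unlike MTLO, our algorithm does not allow the arm set to change between rounds.

## Related Work

### Stochastic Bandits

For general reward classes, optimistic algorithms are analyzed through the eluder dimension (Russo and Van Roy 2013). That dimension is of order $K$ already for increasing functions on $K$ arms. The decision-estimation coefficient gives upper and lower bounds that differ by an estimation term for the whole class (Foster et al. 2021). Hanneke and Wang (2024) and Chen et al. (2024) characterize which classes are learnable, with sample bounds that can be exponentially far apart. We avoid complexity measures and compare the two problems directly.

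Our proof borrows several ideas:

- Sampling by weights and reweighting until a solution appears is due to Clarkson (1995).
- Inferring the labels of unqueried points, with a leave-one-out analysis, follows Kane et al. (2017).
- A short output reveals little about which half of a sample produced it. This is the principle behind conditional mutual information (Steinke and Zakynthinou 2020).
- Hanneke and Wang (2024) feed artificial rewards to a learner in their lower bound.

As far as we know, the filter built from these ideas is new.

### Multiobjective Bandits

Drugan and Nowé (2013) introduced Pareto regret and scalarized regret. Guan and Xu (2026) compare Pareto regret with single-objective regret for unstructured arms. For lexicographic order, Hüyük and Tekin (2021) bound a priority-based regret by $\widetilde O(T^{2/3})$. Under (2), single-objective rates are known for linear, Lipschitz, unstructured and generalized low-rank rewards (Xue et al. 2025a, 2025b, 2026a, 2026b).

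MTLO is the closest work. It proceeds in stages with halving confidence widths. In each stage it scans the objectives in order and discards arms whose estimates fall too far below the leader's. Condition (2) keeps $x_*$ from being discarded. We keep the stages and this use of (2), but we have no estimates for unplayed arms.

## Algorithms

We first explain why the obvious reduction fails, and then construct one that works.

Let $\mathcal N\subseteq\mathcal X$ be a known set of $K$ arms that contains an arm $\tilde x$ with

$$|\Delta^i(\tilde x)|\le1/T\qquad\text{for all } i\in[m]. \tag{3}$$

If $\mathcal X$ is finite, take $\mathcal N=\mathcal X$. We assume $T\ge2$ and $\beta\in[1/2,1)$, and write

$$p=\frac1{1-\beta}\ge2,\qquad \ell=\lceil\log_2T\rceil,\qquad L=\ln(KT),\qquad \eta=\frac1{16m\ell^2}.$$

All proofs are in the appendices.

### Warm-up: Weighted Sums

Under (2), the arm $x_*$ maximizes a weighted sum of the objectives whose weights decrease fast enough. Xue et al. (2026b) use such weights in a baseline. A natural reduction is therefore to hand the weighted reward to a single-objective algorithm. However, summing can destroy the structure that made each objective easy.

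**Proposition 1** *Let $\mathcal X=[T]$ with $T\ge4$ and independent unit Gaussian noise. Let $\mathcal F^1$ be the nonincreasing functions and $\mathcal F^2$ the nondecreasing functions. Fix $w\in(0,1]$. For every algorithm that observes only $y_t^1+wy_t^2$, some instance with $\lambda=0$ has $\mathbb E[R^1(T)/w+R^2(T)]\ge T/4$.*

**Remark 1** Both classes admit zero regret on every subset. Theorem 1 will give regret $\widetilde O(\sqrt T)$ on both objectives for this problem.

### General Algorithm: RLO

Our Reduction under Lexicographic Ordering (RLO) has three layers. A filter flags arms that are poor on one objective. A search uses the filter to meet given thresholds on all objectives. An outer loop learns the right thresholds. In this subsection, (1) holds and each $\mathcal F^i$ has subset rate $(C,\beta)$, with algorithms $\mathcal A^i$.

**Simulation-based Arm Filter** Suppose that a pool $E$ of arms is known to be poor on objective $i$, with means near a value $z$. We want to flag poor arms outside $E$ without pulling them. If an arm $x$ beats the pool by a margin $\gamma$, then $\mathcal A^i$ must pull $x$ often whenever it is offered $x$ together with pool arms. So we flag $x$ when offering it makes little difference to the algorithm's behavior.

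To measure behavior, set

$$n=\Big\lceil\Big(\frac{C}{\eta\gamma}\Big)^p\Big\rceil,\qquad b=\Big\lfloor\frac{\eta^2}{36\gamma^2}\Big\rfloor,\qquad k=\Big\lfloor\frac n{b+1}\Big\rfloor. \tag{4}$$

The *signature* of a run of $\mathcal A^i(D,n)$ is the set of arms pulled more than $b$ times, together with their pull counts. It contains at most $k$ arms. The run on $D=\emptyset$ makes no pulls and has the empty signature.

> **Algorithm 1: Simulation-based Arm Filter, SAF$(i,E,z,\gamma)$**
>
> 1. Pull each arm of $E$ exactly $b$ times and store its rewards on objective $i$.
> 2. Draw a random seed and a uniformly random subset $D\subseteq E$. Run $\mathcal A^i(D,n)$. Answer its $j$-th request for an arm with that arm's $j$-th stored reward, making and storing a new pull when needed. Let $\sigma$ be the signature.
> 3. Let $q$ be the number of sets $D'\subseteq E$ for which $\mathcal A^i(D',n)$, replayed with the same seed and stored rewards, has signature $\sigma$.
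> 4. Draw $b$ synthetic rewards from $\nu_z$. For each $x\in\mathcal N\setminus E$, let $q_x$ be the same count for $\mathcal A^i(D'\cup\{x\},n)$, with the synthetic rewards used for $x$.
> 5. Return the flagged set $E\cup\{x\in\mathcal N\setminus E: q_x\ge q/2\}$.

A replay that runs out of stored or synthetic rewards cannot have signature $\sigma$, so it is discarded. Steps 3 and 4 therefore need no pulls. In total SAF makes at most $|E|b+n$ pulls, all in $E$.

**Proposition 2** *Let $f=\mu^i$, $z\in[0,1]$ and $n\le T$. Abbreviate $\mathrm{SAF}(i,E,z,\gamma)$ to $\mathrm{SAF}(E)$.*

*(a) Suppose that $|E|<T$, that $|f(x)-z|\le6\gamma$, and that $f(x)\ge f(x')+\gamma$ for all $x'\in E$. Then $\Pr[x\in\mathrm{SAF}(E)]\le5\eta$.*

*(b) Suppose that $E\subseteq\mathcal N$, that $|E|\le T$, and that $|f(x)-z|\le6\gamma$ for all $x\in E$. Then*

$$\sum_{x\in E}\Pr\big[x\notin\mathrm{SAF}(E\setminus\{x\})\big]\le\frac{\eta|E|}2+4\sqrt{|E|\,k\,\ell}.$$

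Part (a) protects good arms. Part (b) says that most arms of a large pool are flagged even when they are left out. The required pool size scales with $k\approx n\gamma^2/\eta^2$ rather than with $n$. Checking that one arm belongs in the pool takes about $\gamma^{-2}$ pulls, so building the pool takes $\widetilde O(n)$ pulls. This is why the rate is preserved.

**Threshold Search** Fix scale factors $a_1,\dots,a_m\ge1$ and let $g^i=\mu^i/a_i$. Given thresholds $u\in[-1,2]^m$, the *shortfall* of an arm is

$$S(x)=\max\Big\{0,\ \max_i\big(u_i-g^i(x)\big)\Big\}.$$

Given an accuracy $\epsilon\in(0,1]$, let $\bar s=\lceil\log_2(1/\epsilon)\rceil$. For $0\le s\le\bar s$, set

$$\gamma_s=2^s\epsilon,\qquad n_s=\Big(\frac C{\eta\gamma_s}\Big)^p,\qquad r_s=\big\lceil5000\,\ell\,\eta^{-4}\gamma_s^2n_s\big\rceil.$$

The routine $\mathrm{LABEL}(x,s)$ runs stages $h=\bar s,\bar s-1,\dots,s$. In stage $h$ it pulls $x$ afresh $\lceil64\ell/\gamma_h^2\rceil$ times and forms empirical estimates $\hat g^i$ of $g^i(x)$. If $u_i-\hat g^i>2\gamma_h$ for some $i$, it stops and outputs $(i,h)$ for the smallest such $i$. If it never stops, it outputs "pass".

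Let $z_i$ be the point of $[0,1]$ nearest to $a_iu_i$.

> **Algorithm 2: SEARCH$(u,\epsilon)$**
>
> Give every arm of $\mathcal N$ weight 1. Repeat the following $\lceil11L\rceil$ times, and return "none" if no arm has been returned by then.
>
> 1. Let $\pi$ be the distribution proportional to the weights. Draw $x\sim\pi$. If $\mathrm{LABEL}(x,0)$ outputs "pass", return $x$.
> 2. For each $i\in[m]$ and $0\le s\le\bar s$, draw $r_s$ independent arms from $\pi$ and apply $\mathrm{LABEL}(\cdot,s)$ to each draw. Let $E_{i,s}$ be the set of arms that receive the label $(i,s)$. Set $U_{i,s}=\bigcap_{h=s}^{\bar s}\mathrm{SAF}(i,E_{i,s},z_i,a_i\gamma_h)$.
> 3. Halve the weight of every arm in $U=\bigcup_{i,s}U_{i,s}$.

The intersection over $h$ is needed because a good arm may exceed its threshold by an unknown amount.

For a sufficiently large absolute constant $c_0$, define

$$Z(\epsilon)=c_0\,m^5\ell^{10}L\,\Big(\frac C{\eta\epsilon}\Big)^p.$$

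**Proposition 3** *If $Z(\epsilon)\le T$, then with probability at least $1-T^{-3}$:*

*(a) any returned arm has $S(x)\le3\epsilon$;*

*(b) an arm is returned if some arm of $\mathcal N$ has zero shortfall;*

*(c) the pulls of SEARCH satisfy $\sum_t(S(x_t)+\epsilon)\le\epsilon Z(\epsilon)$.*

**Learning the Thresholds** Let $\bar\lambda=\max\{1,\lambda\}$ and $a_i=\bar\lambda^{i-1}$. RLO keeps lower bounds $c_i$ on the values $g^i(\tilde x)$ and halves their error in each phase. Define $\epsilon_*$ by $Z(\epsilon_*)=T/m^2$, and let $e_i$ be the $i$-th unit vector.

> **Algorithm 3: RLO**
>
> 1. Set $c=0\in\mathbb R^m$ and $W=1$. Let $\hat x$ be any arm.
> 2. While $\epsilon=W/(16m)$ is at least $\epsilon_*$, run a phase:
>    - For $i=1,\dots,m$: call $\mathrm{SEARCH}(c+j\epsilon e_i,\epsilon)$ for $j=0,\dots,16m$. For the largest $j$ whose call returns an arm, let $\hat x$ be that arm and $\tau=c_i+j\epsilon$. Reset $c_i=\tau-(8i-1)\epsilon$.
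>    - Halve $W$.
> 3. Pull $\hat x$ in all remaining rounds.

RLO stops at round $T$. If a step is undefined because an earlier call failed, it pulls arbitrary arms from then on.

**Theorem 1** *Suppose that (1), (2) and (3) hold, and that every $\mathcal F^i$ has subset rate $(C,\beta)$ with $\beta\in[1/2,1)$. Then with probability at least $1-1/T$, RLO satisfies, for every $i\in[m]$,*

$$R^i(T)\le\sum_{t=1}^T|\Delta^i(x_t)|\le c_1m^6\ell^7\cdot\bar\lambda^{i-1}\,C\,T^\beta\ln^{1-\beta}(KT),$$

*where $c_1$ is an absolute constant.*

**Remark 2** The size and dimension of the classes enter only through $C$ and $\beta$. The factor $CT^\beta$ cannot be improved in general: if all other objectives are constant, the problem is a single-objective one.

**Remark 3** The table lists some consequences, with the factor $\bar\lambda^{i-1}$ omitted.

| Objectives | $C$ | $\beta$ | Regret |
|---|---|---|---|
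| Linear in $d$ features, $K$ arms | $\widetilde O(\sqrt d)$ | $1/2$ | $\widetilde O(\sqrt{dT\ln K})$ |
| Linear, arms and parameters in the unit ball of $\mathbb R^d$ | $\widetilde O(\sqrt d)$ | $1/2$ | $\widetilde O(d\sqrt T)$ |
| 1-Lipschitz on $[0,1]^d$ in the maximum norm | $O(1)$ | $\frac{d+1}{d+2}$ | $\widetilde O(T^{\frac{d+1}{d+2}})$ |
| Each monotone in its own known partial order of width $\omega$, $K$ arms | $O(\sqrt\omega)$ | $1/2$ | $\widetilde O(\sqrt{\omega T\ln K})$ |
| Some linear and some monotone, $K$ arms | $\widetilde O(\sqrt{d+\omega})$ | $1/2$ | $\widetilde O(\sqrt{(d+\omega)T\ln K})$ |

We use two standard bounds. Linear bandits with at most $T$ arms admit regret $\widetilde O(\sqrt{dn})$, and $N$-armed bandits admit regret $O(\sqrt{Nn})$ (Lattimore and Szepesvári 2020, Theorems 22.1 and 9.1). For Lipschitz rewards, apply the second bound to one arm of $D$ from each occupied cell of a grid with side $1/\lfloor n^{1/(d+2)}\rfloor$. For monotone rewards, apply it to the at most $\omega$ maximal elements of $D$. The second and third rows use nets of size at most $(3T)^d$.

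The first three rows recover known worst-case rates from single-objective bounds alone. The last two appear to be new.

## Further Discussion

We first examine the assumptions of Theorem 1.

**Proposition 4** *Let $T\ge4$ and let the noise be independent unit Gaussian.*

*(a) There are two classes on $T+1$ arms, each admitting zero regret on the full arm set, such that every algorithm has $\mathbb E[R^1(T)+R^2(T)]\ge T/4$ on some instance with $\lambda=1$.*

*(b) There are two classes on two arms, each admitting zero regret on every subset, such that every algorithm has $\max_i\mathbb E R^i(T)\ge\sqrt T/4$ on some instance with $\lambda=1$. So Theorem 1 does not extend to $\beta<1/2$.*

*(c) For $\beta=1/2$, the exponent of $\ln(KT)$ in Theorem 1 cannot be lowered, even when $m=1$.*

One may also ask which other preferences preserve rates. Call $\Phi:[0,1]^m\to\mathbb R$ a *piecewise-affine utility* if it is continuous, nondecreasing, and affine on each of finitely many full-dimensional convex polytopes that cover the cube. We call these polytopes its pieces. With $\mu=(\mu^1,\dots,\mu^m)$, its regret is

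$$R_\Phi(T)=\sum_{t=1}^T\Big(\max_x\Phi(\mu(x))-\Phi(\mu(x_t))\Big).$$

**Theorem 2** *Let $\Phi$ be a known piecewise-affine utility.*

*(a) Suppose that on each piece $\Phi$ depends on at most one coordinate. If $|\mathcal X|=K$, (1) holds, and every class has subset rate $(C,\beta)$ with $\beta\in[1/2,1)$, then some algorithm has $R_\Phi(T)=O_\Phi(\ell^7CT^\beta\ln^{1-\beta}(KT))$ with probability at least $1-1/T$.*

*(b) Otherwise, for every $T\ge64$ there are classes on $\lceil T^{1/3}\rceil$ arms, each admitting zero regret on every subset, on which every algorithm has worst-case expected regret $\Omega_\Phi(T^{2/3})$ under Gaussian noise.*

Tchebycheff scalarization and the median fall under (a). Weighted sums with two positive weights fall under (b), even when all $m$ rewards are observed. Lexicographic order is often viewed as a limit of weighted sums. Under (2), however, it behaves statistically like a minimum.

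## Conclusion and Future Work

On a fixed arm set with a known trade-off bound, single-objective algorithms that work on every small subset of arms can be combined into a lexicographic algorithm. For $\beta\in[1/2,1)$ the exponent of $T$ is preserved, and the remaining overhead beyond $\bar\lambda^{i-1}$ is polynomial in $m$ and $\ln(KT)$.

Three questions remain open. First, SAF enumerates the subsets of its pool, and we do not know an efficient version. Second, all objectives are charged the rate of the hardest class, whereas one would like the top objective to pay only for its own. Third, we do not know whether a similar reduction exists when the arm set changes between rounds.

## References

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing*, 32(1): 48–77.

Chen, F.; Foster, D. J.; Han, Y.; Qian, J.; Rakhlin, A.; and Xu, Y. 2024. Assouad, Fano, and Le Cam with Interaction: A Unifying Lower Bound Framework and Characterization for Bandit Learnability. arXiv:2410.05117.

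Clarkson, K. L. 1995. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM*, 42(2): 488–499.

Drugan, M. M.; and Nowé, A. 2013. Designing Multi-objective Multi-armed Bandits Algorithms: A Study. In *IJCNN*.

Foster, D. J.; Kakade, S. M.; Qian, J.; and Rakhlin, A. 2021. The Statistical Complexity of Interactive Decision Making. arXiv:2112.13487.

Guan, C.; and Xu, M. 2026. Are Stochastic Multi-objective Bandits Harder than Single-objective Bandits? arXiv:2604.07096.

Hanneke, S.; and Wang, K. 2024. A Complete Characterization of Learnability for Stochastic Noisy Bandits. arXiv:2410.09597.

Hüyük, A.; and Tekin, C. 2021. Multi-objective Multi-armed Bandit with Lexicographically Ordered and Satisficing Objectives. *Machine Learning*, 110(6): 1233–1266.

Kane, D. M.; Lovett, S.; Moran, S.; and Zhang, J. 2017. Active Classification with Comparison Queries. In *FOCS*.

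Kleinberg, R.; and Leighton, T. 2003. The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions. In *FOCS*.

Lattimore, T.; and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Russo, D.; and Van Roy, B. 2013. Eluder Dimension and the Sample Complexity of Optimistic Exploration. In *NeurIPS*.

Steinke, T.; and Zakynthinou, L. 2020. Reasoning About Generalization via Conditional Mutual Information. In *COLT*.

Xue, B.; Lin, X.; Zhang, X.; and Zhang, Q. 2025a. Multiple Trade-offs: An Improved Approach for Lexicographic Linear Bandits. In *AAAI*.

Xue, B.; Cheng, J.; Liu, F.; Wang, Y.; Zhang, L.; and Zhang, Q. 2025b. Lexicographic Lipschitz Bandits: New Algorithms and a Lower Bound. *Journal of Machine Learning Research*, 26(223): 1–56.

Xue, B.; Wan, Y.; Lu, Z.; and Zhang, Q. 2026a. Beyond the Lower Bound: Bridging Regret Minimization and Best Arm Identification in Lexicographic Bandits. In *AAAI*.

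Xue, B.; Cheng, J.; Jing, H.; Li, H.; and Qiu, S. 2026b. Efficient Online Lexicographic Generalized Low-Rank Matrix Bandits. arXiv:2608.04324.

## Appendix A: Proof of Proposition 2

By (4), $Cn^\beta\le\eta\gamma n$. Also $b\le n/2$: if $b\ge1$, then $\gamma\le1$ and $n\ge\gamma^{-2}\ge36b$.

**An ideal filter.** Give each arm $x$ an independent stack of $n$ i.i.d. draws from $\nu_{f(x)}$, which the pulls of SAF reveal in order. Let $Y$ denote the stacks and the seed. Let $\sigma_Y(D)$ be the signature of $\mathcal A^i(D,n)$ when run on $Y$.

Fix a pool $E'$ and an arm $x\notin E'$. For uniform $D'\subseteq E'$, let $P$ and $P_x$ be the laws, given $Y$, of $\sigma_Y(D')$ and $\sigma_Y(D'\cup\{x\})$.

The *ideal filter* uses the first $b$ entries of the stack of $x$ in place of the synthetic rewards. Given $Y$, it draws $\sigma\sim P$ and flags $x$ exactly when $P_x(\sigma)\ge P(\sigma)/2$.

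In both filters, the $b$ rewards used for $x$ are independent of all other inputs. If $|f(x)-z|\le6\gamma$, Pinsker's inequality and (1) show that the two probabilities of flagging $x$ differ by at most

$$\sqrt{b(6\gamma)^2/4}\le\eta/2. \tag{5}$$

**Part (a).** Take $E'=E$. Let $N_x$ be the number of pulls of $x$ in the run on $D'\cup\{x\}$. No signature in the support of $P$ contains $x$. Given $Y$, the ideal filter therefore flags $x$ with probability

$$\sum_{\sigma}P(\sigma)\,\mathbb I\{P_x(\sigma)\ge P(\sigma)/2\}\le2\sum_{\sigma:P(\sigma)>0}P_x(\sigma)\le2\Pr[N_x\le b\mid Y].$$

Now average over $Y$. For each fixed $D'$, the run on $D'\cup\{x\}$ is a genuine run of $\mathcal A^i$. On the event $N_x\le b$, its regret is at least $\gamma n/2$. Its expected regret is at most $\eta\gamma n$, so Markov's inequality gives $\Pr[N_x\le b]\le2\eta$. By (5), SAF flags $x$ with probability at most $4\eta+\eta/2\le5\eta$.

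**Part (b).** Fix $Y$. Let $D$ be a uniform subset of $E$ and let $\Sigma=\sigma_Y(D)$. For the pool $E'=E\setminus\{x\}$, the laws $P$ and $P_x$ are those of $\Sigma$ given $x\notin D$ and given $x\in D$. Let $\delta_x$ be their total variation distance.

On the set $B=\{\sigma:P_x(\sigma)<P(\sigma)/2\}$ we have $P(B)/2\le P(B)-P_x(B)\le\delta_x$. So the ideal filter misses $x$ with probability at most $2\delta_x$.

Let $M=(P+P_x)/2$. Both $P$ and $P_x$ are at distance $\delta_x/2$ from $M$. Pinsker's inequality bounds the mutual information from below:

$$I(\mathbb I\{x\in D\};\Sigma)=\tfrac12\mathrm{KL}(P\|M)+\tfrac12\mathrm{KL}(P_x\|M)\ge\delta_x^2/2.$$

The indicators $\mathbb I\{x\in D\}$ are independent, and $\Sigma$ takes at most $(|E|n+1)^k$ values. Hence

$$\sum_{x\in E}\frac{\delta_x^2}2\le I(D;\Sigma)\le H(\Sigma)\le k\ln(T^2+1)\le2k\ell.$$

By Cauchy–Schwarz, $\sum_{x\in E}2\delta_x\le4\sqrt{|E|k\ell}$. Average over $Y$ and add (5) once for each $x\in E$. ∎

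## Appendix B: Proof of Proposition 3

We have $\gamma_s<2$ for all $s$ and $\gamma_{\bar s}\ge1$. Since $p\ge2$ and $C/(\eta\gamma_s)\ge1$,

$$\gamma_s^2n_s\ge1,\qquad n_s\le4^{-s}n_0,\qquad r_s=O(\ell\eta^{-4}\gamma_s^2n_s). \tag{6}$$

For large $c_0$, the hypothesis $Z(\epsilon)\le T$ implies that $2n_s$, $r_s+1$, $m\ell$, $1/\eta$ and $16\epsilon^{-2}$ are all at most $T$. In particular $\ell\ge4$ and $\bar s+1\le\ell$.

Every SAF call for the pair $(i,s)$ has margin $\gamma=a_i\gamma_h\ge\gamma_s$. Its parameters therefore satisfy $n\le2n_s\le T$ and

$$k\le72\eta^{-2}\gamma_s^2n_s. \tag{7}$$

To check (7), suppose first that $C\ge\eta\gamma$. Then $k\le36n\gamma^2/\eta^2\le72\eta^{-2}\gamma^2(C/(\eta\gamma))^p$, and the last expression is nonincreasing in $\gamma$. Otherwise $k\le n=1$, and (6) applies.

**Step 1: Labels.** Call a run of LABEL *accurate* if, in each stage $h$, all its estimates are within $\gamma_h$ of the truth. By (1) and $a_i\ge1$, a run is inaccurate with probability at most

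$$\xi=2m\ell e^{-8\ell}\le2T^{-10}.$$

Thus $(r_s+1)\xi\le\eta$. An accurate run on $x$ has three properties:

- If it reaches stage $h$, then $S(x)\le6\gamma_h$. For $h=\bar s$ this holds because $S\le2$. Otherwise the run survived stage $h+1$, so $S(x)\le3\gamma_{h+1}$.
- If it outputs $(i,s)$, then $\gamma_s<u_i-g^i(x)\le S(x)\le6\gamma_s$.
- If it survives stage $0$, then $S(x)\le3\epsilon$.

**Step 2: Cost.** A run of $\mathrm{LABEL}(\cdot,s)$ makes $O(\ell/\gamma_s^2)$ pulls. Each of the at most $\ell$ filter calls for $(i,s)$ makes $O(r_s/\gamma_s^2)$ pulls. So the pair $(i,s)$ uses $O(\ell r_s/\gamma_s^2)=O(\ell^2\eta^{-4}n_s)$ pulls per iteration. The single label in line 1 of SEARCH costs less than the pair $(1,0)$ is allowed. Summing with (6), SEARCH makes $O(Lm\ell^2\eta^{-4}n_0)$ pulls, which is at most $Z(\epsilon)\le T$.

Hence all labels are accurate with probability at least $1-T\xi$. On this event, (a) holds.

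On the same event, a pull in stage $h$ of LABEL has $S+\epsilon\le7\gamma_h$, so one run of $\mathrm{LABEL}(\cdot,s)$ contributes $O(\ell/\gamma_s)$ to the sum in (c). A filter pull for $(i,s)$ has $S+\epsilon\le7\gamma_s$. The pair $(i,s)$ therefore contributes

$$O(\ell r_s/\gamma_s)=O(\ell^2\eta^{-4}\gamma_sn_s)=O(2^{-s}\epsilon\,\ell^2\eta^{-4}n_0)$$

per iteration. Summing over $s$, $i$ and the iterations proves (c).

For (b), let $x^\circ\in\mathcal N$ have zero shortfall. In Steps 3 and 4 we condition on the history before an iteration, which fixes $\pi$. Line 2 of SEARCH uses fresh randomness, independent of line 1.

**Step 3: The arm $x^\circ$ is rarely flagged.** Fix $(i,s)$ and suppose that its $r_s$ labels are accurate. Let $h\ge s$ be the smallest index with $g^i(x^\circ)-u_i\le2\gamma_h$. It exists because $\gamma_{\bar s}\ge1$.

Then $g^i(x^\circ)\ge g^i(x')+\gamma_h$ for all $x'\in E_{i,s}$. If $h=s$, this follows from $g^i(x')<u_i-\gamma_s$ and $g^i(x^\circ)\ge u_i$. If $h>s$, it follows from $g^i(x^\circ)-u_i>2\gamma_{h-1}=\gamma_h$.

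Moreover $|\mu^i(x^\circ)-z_i|\le|\mu^i(x^\circ)-a_iu_i|\le2a_i\gamma_h$. So Proposition 2(a) applies to the call with margin $a_i\gamma_h$, and $\Pr[x^\circ\in U_{i,s}]\le5\eta+r_s\xi\le6\eta$. There are at most $m\ell$ pairs, which gives

$$\Pr[x^\circ\in U]\le6m\ell\eta\le1/8. \tag{8}$$

**Step 4: Most other weight is flagged.** Draw a fresh arm $X\sim\pi$ and imagine running $\mathrm{LABEL}(X,0)$. Let $\alpha$ be the probability that it passes. We claim that for each pair $(i,s)$,

$$\Pr[X\text{ has label }(i,s)\text{ and }X\notin U_{i,s}]\le(\ell+1)\eta. \tag{9}$$

Whether the label equals $(i,s)$ is decided by the stages $h\ge s$. So $X$ and the $r=r_s$ pool draws, with these stages of their labels, form $r+1$ i.i.d. labeled draws $X_1,\dots,X_{r+1}$. Let $\mathcal G$ be the event that all these labels are accurate. It is symmetric in the draws and fails with probability at most $\eta$.

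Let $E^+$ be the set of arms labeled $(i,s)$ in at least one draw. Let $E_{-j}$ be the same set formed without draw $j$. Fix $h\ge s$ and put

$$\phi(E,x)=\Pr[x\notin\mathrm{SAF}(i,E,z_i,a_i\gamma_h)].$$

By symmetry, the probability that $\mathcal G$ holds, $X$ has label $(i,s)$, and this filter call misses $X$ equals

$$\frac1{r+1}\,\mathbb E\Big[\mathbb I_{\mathcal G}\sum_{j=1}^{r+1}\mathbb I\{\text{draw } j\text{ has label }(i,s)\}\,\phi(E_{-j},X_j)\Big].$$

SAF flags its own pool, so a term is nonzero only if $X_j\notin E_{-j}$. In that case $E_{-j}=E^+\setminus\{X_j\}$, and different nonzero terms have different arms $X_j$. The inner sum is thus at most $\sum_{x\in E^+}\phi(E^+\setminus\{x\},x)$.

On $\mathcal G$, every $x\in E^+$ has $|\mu^i(x)-z_i|\le6a_i\gamma_h$. By Proposition 2(b) and (7), the displayed probability is at most

$$\frac\eta2+4\sqrt{\frac{k\ell}{r+1}}\le\frac\eta2+4\eta\sqrt{\frac{72}{5000}}\le\eta.$$

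A union bound over $h$ and the failure of $\mathcal G$ proves (9). Summing (9) over all pairs gives

$$\mathbb E\,\pi(U)\ge1-\alpha-m\ell(\ell+1)\eta\ge\tfrac78-\alpha. \tag{10}$$

**Step 5: A potential.** Let $\Psi=1/\pi(x^\circ)$ until an arm is returned, and $\Psi=0$ afterwards. Initially $\Psi=K$. An iteration returns an arm with probability $\alpha$. Otherwise it multiplies $\Psi$ by

$$\big(1-\pi(U)/2\big)\,2^{\mathbb I\{x^\circ\in U\}}\le1-\pi(U)/2+\mathbb I\{x^\circ\in U\}.$$

By (8) and (10), the expected multiplier is at most

$$(1-\alpha)\Big(\frac{11}{16}+\frac\alpha2\Big)\le\frac{11}{16}.$$

Until an arm is returned, $\Psi\ge1$. By Markov's inequality, SEARCH returns "none" with probability at most $K(11/16)^{11L}\le Ke^{-4L}\le T^{-4}$. The total failure probability is at most $T^{-4}+T\xi\le T^{-3}$. ∎

## Appendix C: Proof of Theorem 1

**Normalization.** For $i\ge2$, the maximum in (2) is at least $\Delta^1(x)\ge0$. Also $\lambda a_j\le a_i$ for $j<i$. Hence

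$$-\Delta^i(x)/a_i\le\max_{j<i}\Delta^j(x)/a_j.$$

Let $v_i=g^i(\tilde x)$ and $G(x)=\max\{0,\max_i(v_i-g^i(x))\}$. Together with (3) and $\Delta^1\ge0$, the last inequality gives, for all $x$ and $i$,

$$|\Delta^i(x)|\le a_i\big(G(x)+1/T\big), \tag{11}$$

$$g^i(x)-v_i\le\max\Big\{0,\ \max_{j<i}\big(v_j-g^j(x)\big)\Big\}+2/T. \tag{12}$$

We show that $\sum_tG(x_t)=O(m\epsilon_*T)$. If no phase is run, then $16m\epsilon_*>1$ and this follows from $G\le1$. So assume that a phase is run. Since $G\ge0$, we may let all phases finish even if they pass round $T$.

Every call has $Z(\epsilon)\le Z(\epsilon_*)\le T$, and hence $\epsilon\ge4/\sqrt T\ge2/T$. There are at most $\ell$ phases, each with at most $17m^2$ calls, so at most $T$ calls in total. With probability at least $1-1/T$, the conclusions of Proposition 3 hold for all of them. We work on this event.

**Invariant.** We claim that a phase starts with $0\le v_j-c_j\le W$ for all $j$, and that its $i$-th step leaves

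$$0\le v_i-c_i\le8i\epsilon. \tag{13}$$

The first statement holds initially. Since $8m\epsilon=W/2$, (13) passes it on to the next phase.

To prove (13), suppose that it holds for the earlier steps of the phase. Every threshold vector $u$ used in step $i$ then has $\|u-v\|_\infty\le W$. In particular $u\in[-1,2]^m$. Also $u_j\le v_j$ for all $j\ne i$.

By Proposition 3(b) applied to $\tilde x$, every call with $u_i\le v_i$ returns an arm. The values of $u_i$ form a grid of spacing $\epsilon$ on $[c_i,c_i+W]$, and this interval contains $v_i$. So $\tau$ is defined and

$$v_i\le\tau+\epsilon.$$

By Proposition 3(a), the arm $\hat x$ has $g^i(\hat x)\ge\tau-3\epsilon$. It also has $v_j-g^j(\hat x)\le8(i-1)\epsilon+3\epsilon$ for $j<i$. Then (12) gives

$$v_i\ge\tau-3\epsilon-(8i-5)\epsilon-\epsilon=\tau-(8i-1)\epsilon.$$

These two bounds prove (13).

**Regret.** During a call, $G\le S+W\le16m(S+\epsilon)$. By Proposition 3(c), the call contributes at most $16m\,\epsilon Z(\epsilon)$ to $\sum_tG(x_t)$.

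Since $p\ge2$, we have $\epsilon Z(\epsilon)\le(\epsilon_*/\epsilon)\,\epsilon_*Z(\epsilon_*)$. The ratios $\epsilon_*/\epsilon$ sum to at most 2 over the phases. So all phases together contribute at most

$$17m^2\cdot16m\cdot2\epsilon_*Z(\epsilon_*)=544\,m\epsilon_*T.$$

The last phase has $W<32m\epsilon_*$, and its final arm has $G(\hat x)\le W+3\epsilon\le64m\epsilon_*$. Thus $\sum_tG(x_t)\le608\,m\epsilon_*T$.

Finally, since $1-\beta\le1/2$,

$$m\epsilon_*T=16m^2\ell^2\,C\,\big(c_0m^7\ell^{10}L\big)^{1-\beta}T^\beta\le16\sqrt{c_0}\,m^6\ell^7\,C\,L^{1-\beta}T^\beta.$$

The theorem follows from (11). ∎

## Appendix D: Proofs of Propositions 1 and 4

We use the standard averaging argument of Auer et al. (2002). Let $N_j$ be the number of pulls of arm $j$.

**Lemma 1** *Let $J\ge4$. Suppose that for each $j\in[J]$, the observations in instance $j$ differ from those in a reference instance $0$ only at arm $j$. Suppose that the divergence $\mathrm{KL}(0\|j)$ of one pull of arm $j$ is at most $J/(8T)$. Then every algorithm has $\mathbb E_j[T-N_j]\ge T/2$ for some $j$.*

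*Proof.* The chain rule and Pinsker's inequality give

$$\mathbb E_jN_j\le\mathbb E_0N_j+T\sqrt{J\,\mathbb E_0N_j/(16T)}.$$

Since $\sum_j\mathbb E_0N_j\le T$, concavity bounds the average over $j$ by $T/J+T/4\le T/2$. ∎

**Proposition 1.** In instance $j\in[T]$, let

$$\mu^1(x)=\tfrac12-\tfrac w2\mathbb I\{x>j\},\qquad\mu^2(x)=\tfrac12\mathbb I\{x\ge j\}.$$

Then $x_*=j$, and (2) holds with $\lambda=0$. The observed sum has mean $\frac12+\frac w2\mathbb I\{x=j\}$ and variance $1+w^2$. Lemma 1 applies with $J=T$ and a reference instance of constant mean $1/2$. Each pull of an arm $x\ne j$ adds $1/2$ to $R^1/w+R^2$. ∎

**Proposition 4(a).** Take arms $0,1,\dots,T$ and the known function $\mu^1(x)=\mathbb I\{x\ne0\}$. In instance $j\in[T]$, let $\mu^2(0)=1$, and let $\mu^2(x)=\frac12\mathbb I\{x=j\}$ for $x\ne0$.

Arm 1 always maximizes $\mu^1$ and arm 0 always maximizes $\mu^2$, so each class admits zero regret on the full arm set. Here $x_*=j$, and (2) holds with $\lambda=1$. Each pull of an arm $x\ne j$, including arm 0, adds $1/2$ to $R^1+R^2$. Apply Lemma 1 with $J=T$.

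**Proposition 4(b).** Let $\delta=T^{-1/2}$ and $\mu^2=(0,\delta)$. Instance $A$ has $\mu^1=(\frac12,\frac12-\delta)$ and instance $B$ has $\mu^1=(\frac12,\frac12)$. Both satisfy (2) with $\lambda=1$. In both, arm 1 maximizes $\mu^1$ and arm 2 maximizes $\mu^2$.

By Pinsker's inequality, the two laws of the history are within total variation distance $1/2$. Hence

$$\mathbb E_AR^1+\mathbb E_BR^2=\delta\,(\mathbb E_AN_2+\mathbb E_BN_1)\ge\delta T/2=\sqrt T/2.$$

**Proposition 4(c).** For linear bandits on the unit ball of $\mathbb R^d$ with $d\le2T$, every algorithm has expected regret $\Omega(d\sqrt T)$ for some $\theta$ with $\|\theta\|^2=d^2/(48T)$ (Lattimore and Szepesvári 2020, Theorem 24.2).

Take $T=d^2$ and $\mu(x)=\frac12+\langle\theta,x\rangle$. Then $C=\widetilde O(\sqrt d)$ and $\ln(KT)=\widetilde O(d)$. An exponent $a<1/2$ on $\ln(KT)$ would give expected regret $\widetilde O(d^{1/2+a}\sqrt T)$, which is impossible for large $d$. ∎

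## Appendix E: Proof of Theorem 2

**Part (a).** Rescale $\Phi$ so that $\Phi(0)=0$ and $\Phi$ is 1-Lipschitz in the maximum norm. Let $Q$ be the number of pieces.

We first show that each level set $\{\Phi\ge\tau\}$ has at most $(Q+1)^m$ coordinatewise minimal points. Let $u$ be such a point, and suppose that $u_i>0$. Then $\Phi(u-he_i)<\tau\le\Phi(u)$ for small $h>0$, so $\Phi(u)=\tau$ by continuity. Some piece contains $u-he_i$ for a sequence $h\to0$, and hence contains $u$. On that piece $\Phi$ depends on coordinate $i$, and so on no other coordinate. The piece and $\tau$ therefore determine $u_i$. Each coordinate thus has at most $Q+1$ possible values.

By compactness, every point of the level set dominates a minimal point. If $u$ is minimal, then every arm has $\Phi(\mu(x))\ge\tau-S(x)$, where the shortfall is taken with thresholds $u$ and $a_i=1$.

Let $\Phi_*=\max_x\Phi(\mu(x))$. We maintain $c\le\Phi_*\le c+W$, starting from $c=0$ and $W=1$. In a phase, set $\epsilon=W/8$. For each level $\tau\in\{c,c+\epsilon,\dots,c+W\}$, call $\mathrm{SEARCH}(u,\epsilon)$ for every minimal point $u$ of $\{\Phi\ge\tau\}$.

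Let $\tau$ be the highest level at which an arm $\hat x$ is returned. Proposition 3 gives

$$\tau-3\epsilon\le\Phi(\mu(\hat x))\le\Phi_*\le\tau+\epsilon.$$

Set $c=\tau-3\epsilon$ and halve $W$. Run phases while $\epsilon\ge\epsilon_*$, and then commit to $\hat x$.

Each pull during a call has regret at most $S+W\le8(S+\epsilon)$, and each phase has $O_\Phi(1)$ calls. The summation in Appendix C gives $R_\Phi(T)=O_\Phi(\epsilon_*T)$, which is the stated bound. The failure probability is $O_\Phi(\ell T^{-3})$. This is at most $1/T$ for large $T$, and smaller $T$ is absorbed in the constant.

**Part (b).** We use a staircase in the spirit of Kleinberg and Leighton (2003). After renumbering, $\Phi$ has slopes $\alpha_1,\alpha_2>0$ in the first two coordinates on some piece. Let $z$ be an interior point of that piece and $K=\lceil T^{1/3}\rceil$. In instance $j\in\{0,\dots,K\}$, for $x\in[K]$, set

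$$\mu^1(x)=z_1+\frac{\delta\,(x+\mathbb I\{x=j\})}K,\qquad\mu^2(x)=z_2-\frac{\alpha_1\delta x}{\alpha_2K},\qquad\mu^i(x)=z_i\quad(i\ge3).$$

Choose $\delta\in(0,1/2]$, depending only on $\Phi$, so that all mean vectors lie in the piece.

The function $\mu^1$ is nondecreasing and the other objectives are known, so each class admits zero regret on every subset. The utility of arm $x$ is $\Phi(z)+\alpha_1\delta\,\mathbb I\{x=j\}/K$. The divergence of one pull of arm $j$ is $\delta^2/(2K^2)\le K/(8T)$. Lemma 1 gives expected regret at least $\alpha_1\delta T/(2K)=\Omega_\Phi(T^{2/3})$. ∎
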